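\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathsf{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\par\smallskip\noindent{\bf #1}\ }

\begin{document}

\title{What You Can Do with the Whole Sample, Coordinated or Not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cohen and Kaplan characterized the functions of a single item that have unbiased nonnegative estimators, with finite variance or bounded estimates, when all values of the item are sampled with one shared seed. They also constructed a variance competitive estimator for this setting. We extend both results beyond a single seed.

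Our main result is that the characterization holds for every query over the data set, and for independent as well as coordinated samples. One estimator has, on each data vector, every finite moment that any unbiased nonnegative estimator can have there. We determine exactly the joint distributions of the seeds for which this is true.

For sums over items of coordinated samples, we give a closed-form estimator that is $2.32$-competitive against all unbiased nonnegative estimators of the sum, including those that combine information across items. Earlier guarantees, the best of which is $3.375$, compare only with estimators that treat items separately. For $1\le c\le 2$, we show that a ratio of $c$ per item yields a ratio of $c/(1-e^{-c})$ for the sum, and that this is tight.
\end{abstract}

\section{Introduction}

Traffic logs, sensor readings and database snapshots are often kept only as weighted samples. Such data consists of several {\em instances}, each of which gives a value to every {\em item}. We call an item-instance pair an {\em entry}. An entry is retained when its random {\em seed} falls below a probability determined by its value. The samples are {\em coordinated}~\cite{BEJ} if the entries of an item share their seed, and {\em independent} if each entry has its own. Queries are usually posed after the sample is drawn, so it matters which queries a given sampling scheme can support.

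\head{One item, one seed:}
Cohen and Kaplan~\cite{CK13} answered this question for functions of one item under coordinated sampling. They gave necessary and sufficient conditions for an unbiased nonnegative estimator to exist, and for one to exist with finite variances or bounded estimates. Their J estimator is also $84$-{\em competitive}: on all data, its second moment is at most $84$ times the least possible on that data. Cohen reduced the ratio to $4$ with the L$^*$ estimator~\cite{C14a} and to $3.375$ with the $\alpha$L$^*$ family, and found a lower bound of $1.44$ by computer search~\cite{C14b}. A {\em sum aggregate}, which adds up a function over items, is then estimated by adding up the item estimates.

\head{Several seeds:}
Less is known when a query depends on more than one seed. For independent samples, Cohen and Kaplan~\cite{CK11} gave necessary conditions for existence, and a method that fixes the estimates one data vector at a time. The method can fail, but it succeeds for particular functions such as the maximum~\cite{CK11} and $|v_1-v_2|^p$~\cite{C14c}. The conclusion of~\cite{CK13} proposes carrying its theory over to independent sampling. In survey sampling, linear estimators such as that of Horvitz and Thompson (HT)~\cite{HT} have been compared with all unbiased estimators, through admissibility, average variance~\cite{GJ} or worst-case variance~\cite{AL}. These criteria do not give a ratio on each data set.

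\head{The challenge:}
With one seed, the outcomes for given data form a chain, and the estimators of~\cite{CK13,C14a,C14b} are defined by moving along it. With two seeds there is no such chain. One can restore it by replacing every seed with the largest one, but this can turn a finite variance into an infinite one. Moreover, the finite variance criterion of~\cite{CK13} is deduced from competitiveness, which is false already for two independent seeds. Section~\ref{sec:char} gives examples of both obstacles.

There is also a gap for coordinated samples. An estimator of a sum may use the seed of one item to adjust its estimate for another, and this can lower the variance. Per-item guarantees make no comparison with such estimators.

\subsection*{Contributions highlights}

\head{Characterization:}
For an arbitrary nonnegative query, we characterize when there is an unbiased nonnegative estimator, and when there is one with finite $q$th moments, for every $1<q\le\infty$ (Theorem~\ref{thm:char}). The conditions are the same for coordinated samples, for independent samples, and for a wider class of seed distributions that we call {\em regular}. The characterization of~\cite{CK13} is the case of one seed and $q\in\{2,\infty\}$. The moment criteria fail for every distribution that is not regular (Theorem~\ref{thm:scope}).

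\head{The K estimator:}
Sufficiency is proved by one construction. On each data vector it has finite variance, or is bounded, whenever any unbiased nonnegative estimator has that property there. This is a statement about existence, and the variance may be large.

\head{Competitiveness over the whole sample:}
For coordinated samples, every sum aggregate that has an unbiased nonnegative estimator has one that is $2.32$-competitive against all of them, whatever the number of items (Theorem~\ref{thm:sum}). The main step is a transfer from a per-item ratio $c\le2$ to an overall ratio $c/(1-e^{-c})$. We apply it to the $2$L$^*$ estimator, whose per-item ratio was placed between $16/9$ and $32/9$ in~\cite{C14b} and which we show is exactly $2$. The transfer is tight, and for subset sums the best possible ratio is exactly $e/(e-1)$ (Theorem~\ref{thm:tight}).

\section{Sampling with Several Seeds}\label{sec:model}

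The data is a vector $\vv=(v_1,\dots,v_n)$ from a domain $\V\subseteq\mathbb{R}^n_{\ge0}$. Its entries may belong to one item or to many. Entry $i$ has a function $p_i:\mathbb{R}_{\ge0}\to[0,1]$. The seed vector $\vu\in(0,1]^n$ is drawn from a distribution $\mu$ with uniform marginals, and
\[
\text{entry $i$ is sampled}\iff u_i\le p_i(v_i).
\]
The threshold rule $v_i\ge\tau_i(u_i)$ of~\cite{CK13} has this form. Sampling with probability proportional to size (PPS) uses $p_i(x)=\min\{1,x/\tau_i^*\}$. The {\em outcome} $S(\vu,\vv)$ lists the sampled entries with their values. As in~\cite{CK13}, it also includes the seeds.

\head{Distance between data vectors.}
We have $S(\vu,\vv)=S(\vu,\vz)$ exactly when $u_i>\max\{p_i(v_i),p_i(z_i)\}$ for each $i$ with $v_i\neq z_i$. Define
\[
d(\vv,\vz)=\max_{i:\,v_i\ne z_i}\ \max\{p_i(v_i),p_i(z_i)\},
\]
where an empty maximum is $0$. The two outcomes coincide whenever $\min_i u_i>d(\vv,\vz)$. Checking one entry at a time gives
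\begin{equation}\label{eq:ultra}
d(\vv,\vz)\le\max\{d(\vv,\vw),d(\vw,\vz)\}.
\end{equation}

\head{Regular seed distributions.}
Let $Q(\epsilon)=(0,\epsilon]^n$. We call $\mu$ {\em regular} if for each $\epsilon\in(0,1]$ there is $\kappa(\epsilon)<\infty$ such that
\begin{equation}\label{eq:regular}
\mu\big(\{u_j\le t\}\cap Q(\epsilon)\big)\ge t/\kappa(\epsilon)\qquad\text{for all $j$ and all $0<t\le\epsilon$.}
\end{equation}
Suppose that the entries are split into $k$ groups, that each group shares a seed, and that these $k$ seeds are independent. Then \eqref{eq:regular} holds with $\kappa(\epsilon)=\epsilon^{1-k}$. This covers coordinated and independent samples of any number of items.

\section{Estimators and properties}

A {\em query} is a function $f:\V\to\mathbb{R}_{\ge0}$. An {\em estimator} $\hat f$ is a real function of the outcome. We write $\hat f(\vu,\vv)$ for its value on $S(\vu,\vv)$ and require this to be measurable in $\vu$. The estimator is {\em valid} if it is nonnegative and $\E\hat f(\vu,\vv)=f(\vv)$ for all $\vv\in\V$. It is {\em in $L^q$ on $\vv$} if $\hat f(\cdot,\vv)\in L^q(\mu)$. For $q=2$ this means finite variance, and for $q=\infty$ it means bounded estimates. The bounded estimators that we construct are bounded for all $\vu$, with no exceptional null set.

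\head{Variance competitiveness.}
Let $\OPT_f(\vv)$ be the infimum of $\E\hat f(\vu,\vv)^2$ over valid estimators of $f$. Following~\cite{CK13}, a valid estimator is {\em $c$-competitive} if $\E\hat f(\vu,\vv)^2\le c\,\OPT_f(\vv)$ for all $\vv$. When $f$ involves many items, the infimum ranges over functions of the entire outcome.

\section{The lower bound function and its gap}\label{sec:lb}

For $t>0$, define the {\em lower bound function} and the {\em gap} by
\[
\underline f^{(\vv)}(t)=\inf\{f(\vz): \vz\in\V,\ d(\vz,\vv)<t\},\qquad \delta_{\vv}(t)=f(\vv)-\underline f^{(\vv)}(t).
\]
On $(0,1]$, the first is the lower bound function of~\cite{CK13} for the scheme in which all seeds equal $t$. It is nonincreasing and left-continuous. Neither function depends on $\mu$. We consider the following conditions at $\vv$:
\[
(\mathrm C_1)\quad \lim_{t\to0^+}\delta_{\vv}(t)=0,
\qquad\qquad
(\mathrm C_q)\quad \frac{\delta_{\vv}(t)}{t}\in L^q(0,1)\quad(1<q\le\infty).
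\]
Since the gap is monotone, each $(\mathrm C_q)$ implies $(\mathrm C_1)$. Necessity follows from the indistinguishability argument of~\cite{CK11,CK13}.

\begin{lemma}\label{lem:nec}
For any $\mu$ and any $1\le q\le\infty$, if a valid estimator is in $L^q$ on $\vv$, then $(\mathrm C_q)$ holds at $\vv$.
\end{lemma}
\begin{proof}
Let $X=\hat f(\cdot,\vv)$. If $d(\vz,\vv)<t$, then $X=\hat f(\cdot,\vz)$ on the event $\min_i u_i\ge t$, so $\E[X;\min_iu_i\ge t]\le f(\vz)$. Take the infimum over $\vz$ and subtract from $\E X=f(\vv)$ to get, for $t\le1$,
\[
\delta_{\vv}(t)\le\E[X;\min_iu_i<t]\le\int_0^t\xi(s)\,ds,\qquad\text{where }\xi(s)=\sum_j\E[X\mid u_j=s].
\]
We have $\|\xi\|_q\le n\|X\|_q$. This settles $q=1$ and $q=\infty$. For the other $q$, use Hardy's inequality $\|t^{-1}\int_0^t\xi\|_q\le\frac q{q-1}\|\xi\|_q$~\cite{HLP}.
\end{proof}

\head{The lower hull:}
For Section~\ref{sec:sum} we recall the optimum for one shared seed. Assume $(\mathrm C_1)$ on all of $\V$, fix $\vv$, and write $g=\underline f^{(\vv)}$. Let $H$ be the greatest convex function on $[0,1]$ with $H\le g$ on $(0,1]$, $H(0)\le f(\vv)$ and $H(1)\le0$. Each function $t\mapsto g(s)\max\{0,1-t/s\}$ with $s\in(0,1]$ meets these constraints. It follows that $H$ is continuous and nonincreasing, with $H(0)=f(\vv)$ and $H(1)=0$. Thus $y=-H'$ is nonnegative and nonincreasing, and $\int_0^1y=f(\vv)$. Moreover,
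\begin{equation}\label{eq:contact}
H(t)=g(t^+)\quad\text{if $t=0$, or if $0<t<1$ and $H$ is not affine in any neighborhood of $t$.}
\end{equation}
Indeed, if $H(t)<g(t^+)$ in the second case, we could raise $H$ to a short chord around $t$. By \cite[Theorem~4.1]{CK13}, when all entries share one seed,
\begin{equation}\label{eq:itemopt}
\OPT_f(\vv)=\int_0^1y(t)^2\,dt .
\end{equation}

\section{Characterization}\label{sec:char}

\begin{theorem}\label{thm:char}
Let $\mu$ be regular. A query $f$ has
\begin{itemize}
\item a valid estimator $\iff$ $(\mathrm C_1)$ holds at every $\vv\in\V$;
\item a valid estimator with finite variances $\iff$ $\int_0^1(\delta_{\vv}(t)/t)^2dt<\infty$ for every $\vv\in\V$;
\item a valid bounded estimator $\iff$ $\sup_{t>0}\delta_{\vv}(t)/t<\infty$ for every $\vv\in\V$.
\end{itemize}
More precisely, if $(\mathrm C_1)$ holds everywhere, then there is a valid estimator $\hat f^{(K)}$ such that, for each $\vv\in\V$ and each $1<q\le\infty$, the following are equivalent:
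\begin{enumerate}
\item[(i)] $\hat f^{(K)}$ is in $L^q$ on $\vv$;
\item[(ii)] for some seed distribution, some valid estimator is in $L^q$ on $\vv$;
\item[(iii)] $(\mathrm C_q)$ holds at $\vv$.
\end{enumerate}
\end{theorem}

The next theorem shows that the hypothesis on $\mu$ is exactly what is needed.

\begin{theorem}\label{thm:scope}
(a) Suppose that $\mu$ is not regular, and let $1<q\le\infty$. For PPS sampling on $[0,1]^n$, there is a query that satisfies $(\mathrm C_q)$ everywhere but has no valid estimator that is in $L^q$ on all data.

(b) The first equivalence of Theorem~\ref{thm:char} holds for all $\V$, $(p_i)$ and $f$ if and only if $\mu(Q(\epsilon))>0$ for all $\epsilon>0$.
\end{theorem}

Both theorems are proved in Section~\ref{sec:proof}, after the construction of $\hat f^{(K)}$. They apply to queries that are not sum aggregates.

\begin{corollary}
From coordinated or independent PPS samples, the $L_p$ distance ($p\ge1$) and the weighted Jaccard similarity of two instances have unbiased, nonnegative and bounded estimators. Here the similarity of two zero instances is taken to be $0$.
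\end{corollary}
\begin{proof}
If $d(\vz,\vv)<t\le1$, then $|z_i-v_i|<t\tau_i^*$ for all $i$. Both queries are Lipschitz near any $\vv$ with $f(\vv)>0$, so $\delta_{\vv}(t)=O(t)$. If $f(\vv)=0$, the gap is zero.
\end{proof}

\head{Why one seed cannot be simulated:}
Take $n\ge2$ independent seeds, $p_i(x)=x$, and $f(\vv)=1-(\max_iv_i)^\gamma$ on $[0,1]^n$, with $0<\gamma\le1$. The gap is $t^\gamma$ at $\vv=\boldsymbol0$, and it vanishes for small $t$ at every other vector. By Theorem~\ref{thm:char}, finite variances are attainable exactly when $\gamma>1/2$. If we replace all seeds by the largest, the gap becomes $s^{\gamma/n}$ in terms of the uniform variable $s=(\max_iu_i)^n$. Finite variance is then impossible for every $\gamma\le1$.

\head{Why competitiveness cannot be used:}
Take two independent seeds, $p_i(x)=x$, $\V=\{0,p\}^2$ and $f(\vv)=\one[\vv\ne\boldsymbol0]$. One valid estimator returns $1/p$ if entry $1$ is sampled, $1/p^2$ if $u_1\le p$ and only entry $2$ is sampled, and $0$ otherwise. This estimator and its mirror image show that $\OPT_f\le1/p$ everywhere. Now let $X_{\vv}=\hat f(\cdot,\vv)$ for any valid $\hat f$. The variable $X_{pp}-X_{p0}-X_{0p}+X_{00}$ has mean $-1$ and vanishes outside $Q(p)$, so its $L^2$ norm is at least $1/p$. Since $X_{00}=0$ almost surely, the ratio of $\hat f$ is at least $1/(9p)$.

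\section{The K estimator}\label{sec:K}

Throughout this section $\mu$ is regular and $(\mathrm C_1)$ holds everywhere. If $d(\vv,\vz)=0$, then the two vectors have the same outcomes and, by $(\mathrm C_1)$, the same value of $f$. We keep one vector from each such class, so that distinct vectors have positive distance. This does not change the gaps.

As in the order-based method of~\cite{CK11}, we process data vectors in order, and each supplies the part of its expectation that earlier vectors have not. The difficulty is that incomparable vectors may together contribute more than $f(\vz)$ to a later vector $\vz$. We avoid this by confining the contribution of each vector to a small cube of seeds. The vectors that contribute to $\vz$ then form a chain.

\head{The order.}
Let $A(\vv)=\{i:p_i(v_i)>0\}$ and $m(\vv)=\min_{i\in A(\vv)}p_i(v_i)$, with $m(\vv)=1$ if $A(\vv)$ is empty. Write $\vv\preceq\vz$ if $d(\vv,\vz)<m(\vv)$, and $\vv\prec\vz$ if in addition $\vv\ne\vz$.

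If $\vv\preceq\vz$, then $\vz$ agrees with $\vv$ on $A(\vv)$. For every $\vz$ that agrees with $\vv$ on $A(\vv)$,
\begin{equation}\label{eq:dist}
d(\vv,\vz)=\max_{j\notin A(\vv)}p_j(z_j).
\end{equation}
Hence $\vv\prec\vz$ implies $A(\vv)\subsetneq A(\vz)$ and $m(\vz)\le d(\vv,\vz)<m(\vv)$. By \eqref{eq:ultra}, the relation is transitive. If $\vv,\vw\preceq\vz$ and $m(\vw)\le m(\vv)$, then \eqref{eq:ultra} gives $\vv\preceq\vw$. So $\{\vv:\vv\preceq\vz\}$ is a chain with at most $n+1$ elements.

\head{Spreading a contribution over the seeds.}
The following lemma is the only place where regularity is used. It is proved in Appendix~\ref{app:density}.

\begin{lemma}\label{lem:density}
Let $m\in(0,1]$, and let $\varphi:(0,\infty)\to[0,\infty)$ be bounded and nondecreasing with $\varphi(0^+)=0$. There is a function $\psi:(0,1]^n\to[0,\infty)$ that vanishes outside $Q(m)$, has $\int\psi\,d\mu=1$, and satisfies:
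\begin{enumerate}
\item[(a)] $\int_{u_j\le s}\psi\,d\mu\ge\min\{1,\varphi(s)\}$ for all $j$ and all $s>0$;
\item[(b)] $\psi\in L^q(\mu)$ for every $1<q\le\infty$ such that $\varphi(t)/t\in L^q(0,1)$;
\item[(c)] for each $b>0$, $\psi$ is bounded outside $Q(b)$.
\end{enumerate}
\end{lemma}

\head{The construction.}
We define numbers $a_{\vv}$ and functions $h_{\vv}$ and $G_{\vv}$ by induction on $|A(\vv)|$. First set
\begin{equation}\label{eq:residual}
a_{\vv}=f(\vv)-\sum_{\vw\prec\vv}G_{\vw}(\vv).
\end{equation}
If $a_{\vv}=0$, let $h_{\vv}=0$. If $a_{\vv}>0$, let $h_{\vv}=a_{\vv}\psi$, where $\psi$ is given by Lemma~\ref{lem:density} for $m=m(\vv)$ and $\varphi(s)=\delta_{\vv}(2s)/a_{\vv}$. For $\vz\succeq\vv$, let
\[
G_{\vv}(\vz)=\int h_{\vv}(\vu)\,\one\big[u_j>p_j(z_j)\text{ for all }j\notin A(\vv)\big]\,d\mu .
\]
In particular $G_{\vv}(\vv)=a_{\vv}$. The next lemma shows that the construction never meets a negative $a_{\vv}$.

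\begin{lemma}\label{lem:invariant}
For every $\vv$ we have $a_{\vv}\ge0$, and $\sum_{\vw\preceq\vv}G_{\vw}(\vz)\le f(\vz)$ for all $\vz\succeq\vv$.
\end{lemma}
\begin{proof}
We use induction on $|A(\vv)|$. For $\vz\succeq\vv$, let $P(\vz)=\sum_{\vw\prec\vv}G_{\vw}(\vz)$. Then $P(\vz)\le f(\vz)$: either the sum is empty, or this is the induction hypothesis for the last element of the chain $\{\vw:\vw\prec\vv\}$. Taking $\vz=\vv$ gives $a_{\vv}\ge0$. For $\vz=\vv$ the second claim holds with equality, by \eqref{eq:residual}.

Let $\vz\succ\vv$ and $s=d(\vv,\vz)>0$. Since $p_j(z_j)\ge p_j(v_j)$ for all $j$, we have $P(\vz)\le P(\vv)$. Also $f(\vz)\ge f(\vv)-\delta_{\vv}(2s)$. Therefore
\[
f(\vz)-P(\vz)\ge\max\{0,\ a_{\vv}-\delta_{\vv}(2s)\}.
\]
By \eqref{eq:dist}, some $j\notin A(\vv)$ has $p_j(z_j)=s$. Lemma~\ref{lem:density}(a) gives
\[
G_{\vv}(\vz)\le\int_{u_j>s}h_{\vv}\,d\mu\le\max\{0,\ a_{\vv}-\delta_{\vv}(2s)\}.
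\]
So $P(\vz)+G_{\vv}(\vz)\le f(\vz)$.
\end{proof}

\head{Computing the K estimate from an outcome:}
Say that an outcome {\em belongs to} $\vv$ if the sampled entries are exactly $A(\vv)$ and their values are those of $\vv$. Two such vectors would be at distance $0$, so there is at most one. The estimate $\hat f^{(K)}$ is $h_{\vv}(\vu)$ if the outcome belongs to $\vv$, and $0$ if it belongs to no vector.

\begin{lemma}\label{lem:K}
The K estimator is valid. It is in $L^q$ on $\vz$ whenever $(\mathrm C_q)$ holds at $\vz$.
\end{lemma}
\begin{proof}
Suppose $h_{\vv}(\vu)>0$, so that $\vu\in Q(m(\vv))$. Then $S(\vu,\vz)$ belongs to $\vv$ if and only if $\vz$ agrees with $\vv$ on $A(\vv)$ and $u_j>p_j(z_j)$ for all $j\notin A(\vv)$. In that case $p_j(z_j)<m(\vv)$ for these $j$, so $\vv\preceq\vz$ by \eqref{eq:dist}. Consequently
\[
\hat f^{(K)}(\vu,\vz)=\sum_{\vv\preceq\vz}h_{\vv}(\vu)\,\one\big[u_j>p_j(z_j)\text{ for all }j\notin A(\vv)\big].
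\]
This is a finite sum of nonnegative measurable functions. Its expectation is $\sum_{\vv\preceq\vz}G_{\vv}(\vz)=f(\vz)$.

A term with $\vv\prec\vz$ vanishes on $Q(d(\vv,\vz))$ by \eqref{eq:dist}, so it is bounded by Lemma~\ref{lem:density}(c). The remaining term is $h_{\vz}$. If $(\mathrm C_q)$ holds at $\vz$ with $q>1$, then $\delta_{\vz}(2t)/t\in L^q(0,1)$, and $h_{\vz}\in L^q(\mu)$ by Lemma~\ref{lem:density}(b).
\end{proof}

\head{Example:}
Let $f(\vv)=\max\{0,v_1-v_2\}^2$ on $[0,1]^2$, with $p_i(x)=x$ and independent seeds. Vectors with $v_1\le v_2$ have $h_{\vv}=0$. At $\vv=(v_1,0)$ we have $a_{\vv}=v_1^2$ and $\delta_{\vv}(2s)\le4v_1s$, so $\psi$ may be taken uniform on $Q(v_1/4)$. The estimate is thus $16$ when only entry $1$ is sampled and both seeds are at most $v_1/4$. For $0<v_2<v_1$, this leaves $a_{\vv}=(v_1-v_2)^2-v_1\max\{0,v_1-4v_2\}$. The estimate on such data is $4a_{\vv}/v_2^2$ when both seeds are at most $v_2/2$. On all other outcomes it is $0$.

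\section{Proof of Theorems \ref{thm:char} and \ref{thm:scope}}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
A valid estimator is in $L^1$ on all data. So Lemma~\ref{lem:nec} gives the three forward implications, and also (ii)$\Rightarrow$(iii). Lemma~\ref{lem:K} gives the three converses, and also (iii)$\Rightarrow$(i). The implication (i)$\Rightarrow$(ii) is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scope}]
In both counterexamples, $\V=[0,1]^n$ and $p_i(x)=x$.

\head{$\bullet$ Part (a).}
There are $j$ and $\epsilon$ such that $\nu(t)=\mu(\{u_j\le t\}\cap Q(\epsilon))$ satisfies $\inf_{0<t\le\epsilon}\nu(t)/t=0$. Let $\gamma=1-1/q\in(0,1]$. For $k\ge1$ choose $t_k\in(0,\epsilon]$ with $(\nu(t_k)/t_k)^\gamma\le4^{-k}$, and set
\[
\varphi(t)=\sum_{k\ge1}2^{-k}t_k^\gamma\,\one[t\ge t_k],\qquad
f(\vz)=(1-\varphi(z_j))\,\one[z_i=\epsilon\text{ for all }i\ne j].
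\]
The functions $t_k^\gamma\one[t\ge t_k]/t$ have $L^q$ norms that are bounded uniformly in $k$. Hence $\varphi(t)/t\in L^q$.

Let $\vv$ have $v_j=0$ and all other entries equal to $\epsilon$. Then $\delta_{\vv}(t)\le\varphi(t)$ for $t\le\epsilon$. Every other $\vz$ has either $f(\vz)=0$ or only positive entries, and in both cases its gap vanishes for small $t$. So $(\mathrm C_q)$ holds everywhere.

Let $X$ be a valid estimator evaluated on $\vv$. Setting an entry $i\ne j$ of $\vv$ to zero makes $f$ zero, and does not change the outcome when $u_i>\epsilon$. Thus $X=0$ almost surely on $\{u_i>\epsilon\}$. Setting entry $j$ to $t_k$ shows in the same way that $\E[X;u_j>t_k]\le1-\varphi(t_k)$. If $\|X\|_q$ were finite, H\"older's inequality would give
\[
2^{-k}t_k^\gamma\le\varphi(t_k)\le\E[X;u_j\le t_k]\le\|X\|_q\,\nu(t_k)^\gamma\le\|X\|_q\,4^{-k}t_k^\gamma
\]
for every $k$, which is impossible.

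\head{$\bullet$ Part (b).}
If $\mu(Q(\epsilon))=0$, let $f$ be the indicator of $(\epsilon,\dots,\epsilon)$. It satisfies $(\mathrm C_1)$ everywhere. As in part (a), a valid estimator would vanish on this vector almost surely outside $Q(\epsilon)$, and so would have mean $0$.

Conversely, suppose that all the cubes have positive measure. The validity of the K estimator does not use parts (b) and (c) of Lemma~\ref{lem:density}. To obtain the rest of the lemma, choose $k_0$ with $2^{-k_0}\le m$ and $\varphi(2^{-k_0})\le1$. For each $k\ge k_0$, spread mass $\varphi(2^{-k})-\varphi(2^{-k-1})$ with constant density over $Q(2^{-k-1})$. Spread the remaining mass over $Q(2^{-k_0})$. For $2^{-k-1}\le s<2^{-k}$ with $k\ge k_0$, the set $\{u_j\le s\}$ receives mass at least $\varphi(2^{-k})\ge\varphi(s)$. For $s\ge2^{-k_0}$ it receives all the mass.
\end{proof}

\section{Competitiveness over the whole sample}\label{sec:sum}

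We return to coordinated samples. There are $N$ items, and $i$ now indexes items. Item $i$ has a tuple $\vv^i\in\V_i$, all of whose entries use the seed $u_i$. The seeds $u_1,\dots,u_N$ are independent and the domain is $\prod_i\V_i$. A sum aggregate is a query $F(\vv)=\sum_if_i(\vv^i)$ with $f_i\ge0$. Define
\[
R(c)=\frac{c}{1-e^{-c}}\quad(1\le c\le2),\qquad\qquad R(c)=R(2)+c-2\quad(c>2).
\]

\begin{theorem}\label{thm:sum}
(a) If $\hat f_i$ is a $c$-competitive estimator of $f_i$ for each $i$, then $\sum_i\hat f_i$ is an $R(c)$-competitive estimator of $F$.

(b) If $F$ has a valid estimator, then the sum of the item estimators \eqref{eq:2L} below is $R(2)$-competitive, where $R(2)<2.32$.
\end{theorem}

A {\em subset sum} is a sum aggregate in which each item has one entry, $f_i$ is the identity, $0\in\V_i$, and $p_i(x)=0$ exactly when $x=0$.

\begin{theorem}\label{thm:tight}
For $1\le c\le2$, the constant $R(c)$ in Theorem~\ref{thm:sum}(a) cannot be lowered. The HT estimator is $e/(e-1)$-competitive for every subset sum. For each $c'<e/(e-1)$, some subset sum has no $c'$-competitive estimator at all.
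\end{theorem}

\subsection{From items to sums}

Assume that each $f_i$ has a valid estimator. Fix the data $\vv$, and let $g_i$ and $y_i$ be the functions $g$ and $y$ of Section~\ref{sec:lb} for item $i$. Unmarked integrals are over $(0,1)$.

The first lemma constrains an arbitrary estimator of $F$. It rests on a many-item form of \cite[Lemma~4.2]{CK13}, which resembles Border's condition for auctions~\cite{Border}.

\begin{lemma}\label{lem:dual}
Let $X$ be a valid estimator of $F$ evaluated on $\vv$. Let $\xi_i:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, and let $Z=\max_i\xi_i(y_i(u_i))$. Then
\[
\E[XZ]\ge\sum_i\int y_i\,\xi_i(y_i).
\]
\end{lemma}
\begin{proof}
Fix $\lambda\ge0$, and let $t_i$ be the length of the initial interval $\{t:\xi_i(y_i(t))>\lambda\}$. Up to a null set, $Z>\lambda$ exactly when $u_i\le t_i$ for some $i$. We claim that
\begin{equation}\label{eq:level}
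\E[X;Z>\lambda]\ge\sum_i\int_0^{t_i}y_i .
\end{equation}
If some $t_i=1$, the left side is $F(\vv)$ and the claim is clear. Otherwise take $s_i\in(t_i,1]$. If $d(\vz^i,\vv^i)<s_i$ for all $i$, then $\vz$ and $\vv$ have the same outcome whenever $u_i\ge s_i$ for all $i$. The tuples $\vz^i$ can be chosen separately, so
\[
\E[X;\ u_i\ge s_i\text{ for all }i]\le\sum_ig_i(s_i).
\]
Let $s_i\downarrow t_i$. By \eqref{eq:contact}, $g_i(t_i^+)=\int_{t_i}^1y_i$. Subtracting from $\E X=\sum_i\int y_i$ gives \eqref{eq:level}. Integrating \eqref{eq:level} over $\lambda$ proves the lemma.
\end{proof}

Take $\xi_i(y)=\min\{y,M\}$ and put $T_M=\sum_i\int\xi_i(y_i)^2$. Then $\E Z^2\le T_M\le\E[XZ]$, so $T_M\le\E X^2$ by the Cauchy--Schwarz inequality. Letting $M\to\infty$ yields
\begin{equation}\label{eq:additive}
\sum_i\int y_i^2\le\OPT_F(\vv).
\end{equation}

For the sharp constant we need a maximal inequality. For $N$-tuples $x,y$ of functions in $L^2(0,1)$, write $\bar x_i=\int x_i$ and
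\[
T(x,y)=c\sum_i\int x_iy_i+\sum_{i\ne j}\bar x_i\bar y_j .
\]
For $c\ge1$ this form is positive semidefinite, since $T(x,x)=(\sum_i\bar x_i)^2+\sum_i(c\int x_i^2-\bar x_i^2)$.

\begin{lemma}\label{lem:max}
Let $1\le c\le2$, and let $y_1,\dots,y_N\in L^2(0,1)$ be nonnegative and nonincreasing. Put $\zeta_i=cy_i+\sum_{j\ne i}\bar y_j$ and $Z=\max_i\zeta_i(u_i)$. Then $\E Z^2\le R(c)\,T(y,y)$.
\end{lemma}
\begin{proof}
Write $R=R(c)$, and note that $R>c$. Both sides are continuous in $y$ with respect to the $L^2$ norm. After adding a small multiple of $1-t$, we may therefore assume that each $y_i$ is strictly decreasing. The variables $\zeta_i(u_i)$ are then independent and have no atoms. So the maximum is almost surely attained by one index, and $\Phi(Z)$ is uniform on $(0,1)$, where $\Phi$ is the distribution function of $Z$.

Let $\pi_i(t)$ be the probability that $\zeta_j(u_j)<\zeta_i(t)$ for all $j\ne i$. It is nonincreasing in $t$, and $\Phi(\zeta_i(t))=(1-t)\pi_i(t)$. Splitting according to the maximizing index gives
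\begin{equation}\label{eq:one}
\sum_i\int\frac{\pi_i(t)\,dt}{R-c(1-t)\pi_i(t)}=\E\frac1{R-c\,\Phi(Z)}=\frac1c\ln\frac R{R-c}=1 .
\end{equation}
Let $\rho_i=\pi_i/(R-c\pi_i)$, $a_i(t)=\int_0^t\rho_i$ and $a_i=a_i(1)$. Since $\rho_i$ is nonincreasing, $t\rho_i(t)\le a_i(t)$. As $c\le2$, the $i$th integrand in \eqref{eq:one} is
\[
\frac{\rho_i(t)}{1+ct\rho_i(t)}\ \ge\ \frac{\rho_i(t)}{(1+a_i(t))^2}.
\]
Integrating, we obtain
\begin{equation}\label{eq:budget}
\sum_i\frac{a_i}{1+a_i}\le1 .
\end{equation}

Now put $x_i=\pi_i\zeta_i$ and $D_i=\int(R-c\pi_i)\pi_i\zeta_i^2$. Then
\[
\E Z^2=\sum_i\int\pi_i\zeta_i^2=T(x,y),\qquad \sum_iD_i=R\,\E Z^2-c\sum_i\int x_i^2 .
\]
The Cauchy--Schwarz inequality gives $\bar x_i^2\le a_iD_i$, or equivalently $\bar x_i^2\le\frac{a_i}{1+a_i}(D_i+\bar x_i^2)$. A second application, with \eqref{eq:budget}, gives $(\sum_i\bar x_i)^2\le\sum_i(D_i+\bar x_i^2)$. This says that $T(x,x)\le R\,\E Z^2$. Finally,
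\[
(\E Z^2)^2=T(x,y)^2\le T(x,x)\,T(y,y)\le R\,\E Z^2\;T(y,y).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sum}(a)]
We may assume $\OPT_F(\vv)<\infty$, so that $y_i\in L^2$ by \eqref{eq:additive}. By independence and \eqref{eq:itemopt}, the second moment of $\sum_i\hat f_i$ on $\vv$ is at most $T(y,y)$. For $c\le2$ and any valid $X$, Lemmas~\ref{lem:dual} and~\ref{lem:max} give
\[
T(y,y)=\sum_i\int y_i\zeta_i\le\E[XZ]\le\big(\E X^2\cdot R(c)\,T(y,y)\big)^{1/2}.
\]
Hence $T(y,y)\le R(c)\,\OPT_F(\vv)$. For $c>2$, add $c-2$ times \eqref{eq:additive} to the bound for $c=2$.
\end{proof}

\subsection{A $2$-competitive item estimator}

Consider one item that satisfies $(\mathrm C_1)$ everywhere, with lower bound function $g$. Let $\Lambda$ be the measure on $(0,1]$ with $\Lambda([t,1])=g(t)$. Its total mass is $f(\vv)$. On seed $u$, we return
\begin{equation}\label{eq:2L}
x(u)=2u\int_{[u,1]}\frac{d\Lambda(s)}{s^2}=\frac{2g(u)}u-4u\int_u^1\frac{g(s)}{s^3}\,ds .
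\end{equation}
Apart from its treatment of $g(1)$, this is Cohen's $\alpha$L$^*$ estimator~\cite{C14b} with $\alpha=2$. By \eqref{eq:ultra}, the outcome determines $g$ on $[u,1]$, so $x$ is an estimator. It is nonnegative, and it is unbiased because $\int_0^s2u\,du=s^2$.

\begin{lemma}\label{lem:two}
The estimator \eqref{eq:2L} is $2$-competitive, and $2$ is the smallest ratio that it guarantees.
\end{lemma}

The proof is in Appendix~\ref{app:two}. If $1-u$ is read as time and $\Lambda$ as arriving work, the $\alpha$L$^*$ estimators are the qOA speed scaling algorithms of Bansal, Chan, Katz and Pruhs~\cite{BCKP}, run on jobs with a common deadline. Their analysis, which allows general deadlines, gives a ratio of about $2.4$ for quadratic cost. We borrow from it the idea of a potential that compares the online and offline backlogs.

\begin{proof}[Proof of Theorem~\ref{thm:sum}(b)]
The gap of $F$ is the sum of the gaps of the items. By Lemma~\ref{lem:nec}, each $f_i$ therefore satisfies $(\mathrm C_1)$ everywhere. Combine Lemma~\ref{lem:two} with part (a).
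\end{proof}

\subsection{Proof of Theorem \ref{thm:tight}}

For an item of a subset sum with value $v>0$, we have $g(t)=v\,\one[t\le p_i(v)]$ and $\int y^2=v^2/p_i(v)$. So HT is $1$-competitive per item, and Theorem~\ref{thm:sum}(a) gives the ratio $R(1)=e/(e-1)$.

For the lower bounds, fix $c\in[1,2]$, write $R=R(c)$, and let $\omega(s)=1/(Re^s-c)$. Then
\begin{equation}\label{eq:omega}
\int_0^\infty\omega=1,\qquad R\int_0^\infty\omega(s)^2e^s\,ds=1+c\int_0^\infty\omega^2 .
\end{equation}
Take $N=\lfloor L/\eta^2\rfloor$ items, where $L$ is large and $\eta$ is small. Item $i$ has domain $\{0,w_i\}$, with $w_i=\eta\,\omega(i\eta^2)$, $p_i(0)=0$ and $p_i(w_i)=\eta$. Draw the data at random, making each item {\em active} (nonzero) independently with probability $\eta$. The ratio of an estimator is at least its average second moment divided by the average of $\OPT_F$. The limits below are taken as $\eta\to0$ with $L$ fixed.

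\head{The optimum.}
Let $\vv$ have active set $A$, and let $r_i=|\{j\in A:j<i\}|$. Consider the following estimator, which is tailored to $A$. It uses HT for each item outside $A$. For $i\in A$, it adds $w_i/(\eta(1-\eta)^{r_i})$ if $i$ is sampled and $u_j>\eta$ for all $j\in A$ with $j<i$. This estimator is valid on all data, and on $\vv$ at most one of its terms is nonzero. So $\OPT_F(\vv)\le\sum_{i\in A}w_i^2/(\eta(1-\eta)^{r_i})$. The average of this bound is
\[
\sum_iw_i^2\Big(1+\frac{\eta^2}{1-\eta}\Big)^{i-1}\ \longrightarrow\ \int_0^L\omega(s)^2e^s\,ds .
\]

\head{Sums of $c$-competitive estimators.}
Estimate item $i$ by $cw_i/\eta$ if it is sampled and $u_i\le\eta/c$, and by $0$ otherwise. This is $c$-competitive. The average second moment of the sum is
\begin{equation}\label{eq:algavg}
\eta^2\sum_{i\ne j}w_iw_j+c\sum_iw_i^2\ \longrightarrow\ \Big(\int_0^L\omega\Big)^2+c\int_0^L\omega^2 .
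\end{equation}
By \eqref{eq:omega}, the quotient of the two limits tends to $R$ as $L\to\infty$.

\head{Arbitrary estimators.}
Let $c=1$. We use an average variance bound of the Godambe--Joshi type~\cite{GJ}. Let $X$ be any valid estimator with finite variances, viewed as a function of the random data and seeds. Let $b_i$ indicate that item $i$ is active, and let $e_i=(b_i-\eta)\one[u_i\le\eta]$. The variables $1,e_1,\dots,e_N$ are orthogonal, and $\E e_i^2=\eta^2(1-\eta)$. When $u_i>\eta$, the outcome does not depend on $b_i$. With unbiasedness, this gives
\[
\E[Xe_i]=\E[X(b_i-\eta)]=\E[F\cdot(b_i-\eta)]=w_i\eta(1-\eta).
\]
By Bessel's inequality, $\E X^2\ge(\eta\sum_iw_i)^2+(1-\eta)\sum_iw_i^2$. This has the same limit as \eqref{eq:algavg} with $c=1$, which completes the proof. \qed

\subsection*{Conclusion}

Coordination can reduce variance greatly, but coordinated and independent samples support exactly the same queries, with the same finite moments. For sum aggregates over coordinated samples, estimating one item at a time loses only a small constant factor against any use of the whole sample.

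The best ratio that can be guaranteed for all sum aggregates lies between $e/(e-1)>1.58$ and $2.32$, and we have not determined it. Any improvement of the per-item ratio lowers the upper bound through Theorem~\ref{thm:sum}(a). It would also be useful to have a characterization of general queries for bottom-$k$ samples, where the inclusion of an entry depends on the values of other items.

\appendix

\section{Proof of Lemma \ref{lem:density}}\label{app:density}

Let $t_k=2^{-k}$, and choose $k_0\ge1$ with $t_{k_0}\le m$ and $\varphi(t_{k_0})\le1/(2n)$. For each $j$ we construct a function $\psi_j\ge0$ that vanishes outside $Q(t_{k_0})$, has properties (b) and (c), and satisfies
\begin{equation}\label{eq:psij}
\int\psi_j\,d\mu\le\frac1n,\qquad \int_{u_j\le s}\psi_j\,d\mu\ge\varphi(s)\quad\text{for }0<s<t_{k_0}.
\end{equation}
We then take $\psi$ to be $\sum_j\psi_j$ plus the multiple of the indicator of $Q(t_{k_0})$ that makes the integral $1$. This suffices, because for $s\ge t_{k_0}$ the left side of (a) is $1$.

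For $k\ge k_0$, let $\alpha_k=\varphi(t_k)-\varphi(t_{k+1})$. Given $\epsilon_k\in[t_k,t_{k_0}]$, let $\chi_{jk}$ be the indicator of $\{u_j\le t_{k+1}\}\cap Q(\epsilon_k)$ divided by the measure of this set. By \eqref{eq:regular}, $\chi_{jk}\le\kappa(\epsilon_k)/t_{k+1}$.

\head{Case 1: $\varphi(t)\le Ct$ on $(0,1]$ for some $C$.}
Take $\epsilon_k=t_{k_0}$ for all $k$ and $\beta=C\kappa(t_{k_0})$. Choose $k_1>k_0$ with $\beta t_{k_1}\le1/(2n)$, and set
\[
\psi_j=\sum_{k_0\le k<k_1}\alpha_k\chi_{jk}+\beta\,\one[u_j\le t_{k_1},\ \vu\in Q(t_{k_0})].
\]
This function is bounded, and its integral is at most $\varphi(t_{k_0})+\beta t_{k_1}\le1/n$. For $s\le t_{k_1}$, the last term puts mass at least $Cs\ge\varphi(s)$ on $\{u_j\le s\}$. For $t_{k+1}\le s<t_k$ with $k_0\le k<k_1$, the mass on this set is at least $\sum_{k\le l<k_1}\alpha_l+\varphi(t_{k_1})=\varphi(t_k)\ge\varphi(s)$.

\head{Case 2: there is no such $C$.}
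Since $\varphi$ is monotone and bounded, $\varphi(t)/t\notin L^\infty$. Set $\psi_j=\sum_{k\ge k_0}\alpha_k\chi_{jk}$. At each $\vu$ only finitely many terms are nonzero. Since $\sum_{l\ge k}\alpha_l=\varphi(t_k)$, \eqref{eq:psij} holds for any choice of the $\epsilon_k$. Property (c) holds if $\epsilon_k\to0$, since then only finitely many terms are nonzero anywhere outside $Q(b)$. We let $\epsilon_k$ tend to zero slowly enough to preserve (b).

Let $I$ be the set of $q\in(1,\infty)$ with $\varphi(t)/t\in L^q$. If $I$ is empty, take $\epsilon_k=t_k$. Otherwise choose $q_1,q_2,\ldots\in I$ such that each element of $I$ is at most some $q_i$. Let $b_k=\varphi(t_k)/t_{k+1}$. On $[t_k,t_{k-1}]$ we have $\varphi(t)/t\ge b_k/4$, so $\sum_kb_k^qt_k<\infty$ for $q\in I$. We can therefore choose $k_0<k_1<k_2<\cdots$ such that
\[
\sum_{k\ge k_l}\big(\kappa(t_{k_0+l})\,b_k\big)^{q_i}t_k\le2^{-l}\qquad\text{for all }1\le i\le l .
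\]
Put $\epsilon_k=t_{k_0+l}$ for $k_l\le k<k_{l+1}$. Then $\epsilon_k\in[t_k,t_{k_0}]$ and $\epsilon_k\to0$. With $c_k=\kappa(\epsilon_k)b_k$, the sum $\sum_kc_k^qt_k$ is finite for each $q=q_i$. Since $\psi_j\le\sum_kc_k\one[u_j\le t_k]$, Minkowski's inequality gives
\[
\|\psi_j\|_q^q\le\sum_{l\ge k_0}\Big(\sum_{k_0\le k\le l}c_kt_k^{1/q}\,2^{-(l-k)/q}\Big)^q\le(1-2^{-1/q})^{-q}\sum_kc_k^qt_k<\infty .
\]
Thus $\psi_j\in L^{q_i}(\mu)$ for all $i$, and hence $\psi_j\in L^q(\mu)$ for all $q\in I$. \qed

\section{Proof of Lemma \ref{lem:two}}\label{app:two}

By \eqref{eq:itemopt}, the upper bound amounts to $\int x^2\le2\int y^2$.

\head{Finitely many atoms.}
Suppose that $\Lambda$ has finite support, so that $H$ is piecewise linear. Put $g(1^+)=0$. By \eqref{eq:contact}, $H(t)=g(t^+)$ at both ends of each maximal linear piece. On a piece of slope $0$, both $g$ and $x$ vanish. On any other piece $(b,a]$, the function $y$ is a positive constant, and we define
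\[
W=\frac{u\,x(u)}2,\qquad B=g(u)-H(u),\qquad D=uy+2B,\qquad \Psi=\frac{4yW^2}{D}-2yB .
\]
Since $g(u)\le g(b^+)=H(b)$, we have $0\le B\le uy$. Therefore $\theta=uy/D$ lies in $[1/3,1]$.

We follow $\Psi$ as $u$ decreases. Between atoms, $W'=2W/u$, $B'=y$ and $D'=3y$, so
\[
\frac{d\Psi}{du}=x^2(4\theta-3\theta^2)-2y^2\ \ge\ x^2-2y^2 .
\]
The inequality holds because $4\theta-3\theta^2-1=(1-\theta)(3\theta-1)$. When $u$ reaches an atom, $W$ and $B$ both increase by its mass. This does not increase $\Psi$, since
\[
\frac{\partial\Psi}{\partial W}+\frac{\partial\Psi}{\partial B}=-2y\Big(1-\frac{2W}D\Big)^2\le0 .
\]
At the boundary between two pieces, before the atom there is added, we have $B=0$. Then $\Psi=4W^2/u$ does not depend on $y$, so the change of slope leaves $\Psi$ unchanged. Finally, $\Psi=0$ before the first atom, and $\Psi\to0$ as $u\to0$ because $W=O(u^2)$ and $B=O(u)$. Integrating gives $\int(x^2-2y^2)\le0$.

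We will also use the following observation. Let $\tilde H\le g$ be absolutely continuous on $[0,1]$, with $\tilde H(0)=H(0)$ and $\tilde H(1)=0$, and let $\tilde y=-\tilde H'$. At each end $t$ of a piece we have $\int_0^t\tilde y\ge\int_0^ty$. The function $y$ is a nonnegative combination of the indicators of these intervals $(0,t)$. So $\int y\tilde y\ge\int y^2$, and hence $\int\tilde y^2\ge\int y^2$.

\head{General $\Lambda$.}
Expanding the square in \eqref{eq:2L} gives
\begin{equation}\label{eq:kernel}
\int x^2=\frac43\iint\frac{\min\{s,s'\}}{\max\{s,s'\}^2}\,d\Lambda(s)\,d\Lambda(s').
\end{equation}
Fix $\sigma,\epsilon\in(0,1)$. Restrict $\Lambda$ to $[\epsilon,1]$, and round each point down to a power of $\sigma$. The resulting measure $\Lambda_1$ has finite support and mass $g(\epsilon)$. Rounding multiplies the kernel in \eqref{eq:kernel} by a factor of at least $\sigma$.

Extend $g$ and $H$ by zero to the right of $1$. Then $\Lambda_1([t,1])\ge\min\{g(\epsilon),g(t/\sigma)\}$. So the observation above applies to $\Lambda_1$ with $\tilde H(t)=\min\{g(\epsilon),H(t/\sigma)\}$, for which $\int\tilde y^2\le\sigma^{-1}\int y^2$. By the finite case, the part of \eqref{eq:kernel} over $[\epsilon,1]^2$ is at most $2\sigma^{-2}\int y^2$. Now let $\epsilon\to0$ and $\sigma\to1$.

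\head{Tightness.}
Take one entry with $\V=[0,1]$ and $p_1(v)=v$, and fix $b\in(0,1)$. Let $f(v)=\ln(1/v)$ for $v\ge b$, and $f(v)=1+\ln(1/b)$ for $v<b$. On the data $v=0$ we have $y(t)=1/\max\{t,b\}$, so $\int y^2=2/b-1$. The estimate is $x(u)=1/u-u$ for $u>b$, and $x(u)=(3/b^2-1)u$ for $u\le b$. Hence $\int x^2=4/b+O(1)$, and the ratio tends to $2$ as $b\to0$. \qed

\end{document}
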